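\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\title{Clock synchronization in WSNs with a finite-memory server:\\
the exact long-run optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In L.~Manita's model of a wireless sensor network, a time server
sends a Poisson flow of messages to $N$ identical clients with Brownian clock
noise and draws every recipient at random. We determine how much the server can
gain by using memory. The recipients are chosen by a time-homogeneous randomized
automaton with at most $M\le N$ states, which starts in equilibrium and receives
no feedback. We find the minimal long-run cost over all such automata and all
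power controls. When the power bound admits Manita's singular control, the
minimum equals the cost of that control multiplied by
$\bigl(N-M+\sqrt{M(M+1)/2}\,\bigr)/N$. The optimal automaton is unique up to
relabelling: it serves $M$ clients cyclically and the others at random. Put
$K=N-M+1$. For every control and every nonnegative nondecreasing penalty on the
time since synchronization, we show that the total expected penalty is at least
that of a memoryless network with $K$ clients, and that $K$ cannot be increased.
For fixed noise strength and power bound, the least long-run expected squared
error of the worst client has order $N\ln N+K\ln^2K$.
\end{abstract}

\section{Model}

The trade-off between energy and clock accuracy in a sensor network was posed as
an optimal control problem by L.~Manita \cite{LM14,LM15}, on the basis of a
stochastic model of A.~Manita \cite{AM}. There the server controls only its
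power, and the recipients of its messages are independent and uniform. Serving
all clients in turn would almost halve the mean-square error at the same constant
power. This factor of two between memoryless and unrestricted schedules is well
known in network probing \cite{Cohen}. Randomized and cyclic schedules are also
studied in work on the age of information (for example, \cite{Kadota,Gamgam}).
Here we treat the whole range between these extremes, in which the server has
some memory but too little to count through its clients. The problem turns out to
be governed by two classical results about graphs, Foster's theorem \cite{Foster}
and the Markov chain tree theorem \cite{AT}.

The network has one server with a perfect clock and $N\ge2$ clients. Let $y_j(t)$
be the offset of the clock of client $j$ from the server clock. Fix an integer
$M$ with $1\le M\le N$, and put
\[
K=N-M+1 .
\]

1) Between messages, $dy_j=\sigma\,dW_j$, where $\sigma>0$ and the $W_j$ are
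independent standard Wiener processes. A message to client $j$ resets $y_j$ to
zero. Initially $\E y_j(0)^2=R_0<\infty$ for all $j$.

2) The sending times form a Poisson flow with deterministic intensity $u(t)$. We
write $U(t)=\int_0^tu(s)\,ds$.

3) The recipients are chosen by an \emph{$M$-state rule}. Such a rule consists of
a set $S$ of at most $M$ memory states and nonnegative matrices $P_1,\dots,P_N$
on $S$ whose sum $P$ is stochastic and irreducible. At a sending time, a server
in state $z$ addresses client $j$ and moves to state $z'$ with probability
$P_j(z,z')$. Unless stated otherwise, the initial state has the invariant law
$\pi$ of $P$.

The initial offsets, the noise, the sending times and the randomness of the rule
are independent. A rule sees neither the offsets nor the physical time, and it
remembers its past recipients only through its state. Irreducibility is no
restriction for our lower bounds, since a reducible rule in equilibrium is a
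mixture of irreducible ones. The states can also be read as $M$ sites between
which a mobile server performs a Markov walk. The model of \cite{LM14} has the
\emph{uniform rule}, with one state and $P_j=1/N$.

Another example is the \emph{ring rule with parameter $p$}, for which
$S=\{1,\dots,M\}$. In state $z$, with probability $p$, the server addresses
client $z$ and moves to $z+1$ modulo $M$. Otherwise it stays in $z$ and addresses
a uniformly chosen client among $M+1,\dots,N$. Here $0<p<1$ if $M<N$, and $p=1$
if $M=N$.

\section{Optimal control problem}

Let $R(t)=N^{-1}\sum_j\E y_j(t)^2$. For $\alpha,\beta,u_1>0$ consider the
functional of \cite{LM14} and its long-run version,
\begin{equation}\label{J}
J_T=\int_0^T\bigl(\alpha R(t)+\beta u(t)\bigr)\,dt,\qquad
\bar J=\liminf_{T\to\infty}\frac{J_T}{T},\qquad 0\le u(t)\le u_1 .
\end{equation}
They are to be minimized over measurable controls $u$ and over $M$-state rules.

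For the uniform rule, $\dot R=-uR/N+\sigma^2$. The substitution $t=Nt'$ turns
this into the equation of \cite{LM14}. That paper describes the optimal controls
and shows that, for large $u_1$, they may contain the singular arc
$u=u_s=\sqrt{\alpha N\sigma^2/\beta}$. The cost per unit time on this arc is
\[
\bar J_s=2\sqrt{\alpha\beta N\sigma^2}.
\]

We compute $\min\bar J$ and identify the optimal rule (Theorem~\ref{t1}). We then
give a lower bound valid for each control and each horizon (Theorem~\ref{t2}),
and find the optimal order of the error of the worst client (Theorem~\ref{t3}).

The closest earlier bounds concern a single waiting time, or the states of a
Markov chain rather than its outputs. Aldous and Shepp \cite{AS} proved that an
absorption time of a continuous-time chain with $M$ transient states has squared
coefficient of variation at least $1/M$; see \cite{Olamaei} for a recent
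application to counting processes. Applied to each client separately, this gives
$\bar J\ge\bar J_s\sqrt{(M+1)/(2M)}$. That bound leaves open the possibility that
a few states give nearly the full gain of cyclic service, however large $N$ is.
We show that the relative gain is less than $0.3\,M/N$. The main step is a joint
inequality for all clients, which extends Hunter's lower bound on Kemeny's
constant \cite{Hunter} to hidden Markov chains (Remark~\ref{rH}).

\section{Reduction to waiting times}

Let $\tau_j\in\{1,2,\dots,\infty\}$ be the number of the first message addressed
to $j$. Put
\[
A_j=\E\tau_j,\qquad \bar A=\frac1N\sum_jA_j,\qquad
g_n=\frac1N\sum_j\Prob(\tau_j>n),\qquad
G(x)=\exp(-x)\sum_{n\ge0}\frac{x^n}{n!}\,g_n .
\]
The sequence of recipients is stationary. Hence $G(U(t)-U(s))$ is the expected
fraction of clients that get no message in $(s,t]$, and
\begin{equation}\label{R}
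R(t)=R_0\,G(U(t))+\sigma^2\int_0^tG\bigl(U(t)-U(t-a)\bigr)\,da .
\end{equation}

\begin{lemma}\label{l1}
For a fixed rule, the minimum of $\bar J$ over all controls is
\[
\min_{0<v\le u_1}\Bigl(\frac{\alpha\sigma^2\bar A}{v}+\beta v\Bigr).
\]
It is attained by the constant control equal to the minimizing $v$.
\end{lemma}

\begin{proof}
On the event $\tau_j=n+2$, messages $2,\dots,n+1$ miss $j$ and message $n+2$
reaches it. By stationarity, $\Prob(\tau_j=n+2)\le\Prob(\tau_j=n+1)$. So the
sequence $g_n$ is nonincreasing and convex. Differentiating $G$ replaces $g_n$ by
$g_{n+1}-g_n$, so $G$ is also nonincreasing and convex. Moreover,
$\int_0^\infty G=\sum_ng_n=\bar A$.

For $0<a<T$ we have $\int_a^T(U(t)-U(t-a))\,dt\le aU(T)$. By \eqref{R} and
Jensen's inequality,
\[
\frac1T\int_0^TR(t)\,dt\ \ge\
\sigma^2\int_0^T\Bigl(1-\frac aT\Bigr)G\Bigl(\frac{aU(T)}{T-a}\Bigr)\,da .
\]
Take horizons along which $J_T/T\to\bar J$ and $U(T)/T\to v\in[0,u_1]$. Fatou's
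lemma gives $\bar J\ge\alpha\sigma^2\int_0^\infty G(av)\,da+\beta v$. The
integral equals $\bar A/v$ for $v>0$ and is infinite for $v=0$. Conversely, if
$u\equiv v>0$, then \eqref{R} gives $R(t)\to\sigma^2\bar A/v$.
\end{proof}

\section{Waiting times and effective resistances}

Call a triple $e=(z,j,z')$ with $P_j(z,z')>0$ an \emph{arrow} of client $j$. Its
tail is $e^-=z$, its head is $e^+=z'$, and its flow is $F(e)=\pi(z)P_j(z,z')$.
Let $E_j$ be the set of arrows of $j$, and let $\lambda_j=\sum_{e\in E_j}F(e)$ be
the fraction of messages sent to $j$. Then $\sum_j\lambda_j=1$, and for every
function $f$ on $S$
\begin{equation}\label{bal}
\sum_eF(e)f(e^-)=\sum_eF(e)f(e^+)=\pi(f).
\end{equation}
In this section all $\lambda_j$ are assumed positive, since otherwise
$\bar A=\infty$.

Regard each arrow as an undirected resistor of conductance $F(e)$. This gives a
connected electrical network on $S$. Let $r(e)$ be the effective resistance
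between $e^-$ and $e^+$. It vanishes exactly when $e$ is a loop. Dirichlet's
principle and Foster's theorem (\cite{Foster}; see also \cite{LP}) state,
respectively, that
\begin{equation}\label{el}
\bigl(f(e^+)-f(e^-)\bigr)^2\le r(e)\,\mathcal D(f),\qquad
\sum_eF(e)r(e)=|S|-1,
\end{equation}
where $\mathcal D(f)=\sum_eF(e)(f(e^+)-f(e^-))^2$. Define
\begin{equation}\label{ell}
\ell_j=\sum_{e\in E_j}F(e)r(e),\qquad\text{so that}\qquad\sum_j\ell_j\le M-1 .
\end{equation}
One can think of $\ell_j$ as the share of the memory spent on client $j$.

Fix $j$, and let $h(z)$ be the mean of $\tau_j$ when the initial state is $z$. It
is finite by irreducibility, and $A_j=\pi(h)$. Put
$B=\sum_{e\in E_j}F(e)h(e^+)^2$.

\begin{lemma}\label{l2}
We have $B\ge1/\lambda_j$, with equality only if $h(e^+)=1/\lambda_j$ for all
$e\in E_j$. Moreover,
\begin{equation}\label{id}
2A_j=\mathcal D(h)+2\sum_{e\in E_j}F(e)h(e^-)h(e^+).
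\end{equation}
\end{lemma}

\begin{proof}
Conditioning on the first message gives
\begin{equation}\label{h}
h(z)=1+\sum_{i\ne j}\sum_{z'}P_i(z,z')h(z').
\end{equation}
Multiply by $\pi(z)$ and sum over $z$. By \eqref{bal}, we obtain
$\sum_{e\in E_j}F(e)h(e^+)=1$. The first assertion now follows from the
Cauchy--Schwarz inequality. Multiplying \eqref{h} by $\pi(z)h(z)$ instead gives
\[
A_j=\pi(h^2)-\sum_{e\notin E_j}F(e)h(e^-)h(e^+).
\]
Substituting $2\pi(h^2)=\sum_eF(e)(h(e^-)^2+h(e^+)^2)$ yields \eqref{id}.
\end{proof}

\begin{lemma}\label{l3}
For every client, $\lambda_jA_j\ge1-\ell_j/2$. If $\ell_j=0$ and
$\lambda_jA_j=1$, then $P_j$ is $\lambda_j$ times the identity matrix.
\end{lemma}

\begin{proof}
We may assume $\ell_j<2$. By \eqref{el},
$\sum_{e\in E_j}F(e)(h(e^+)-h(e^-))^2\le\ell_j\mathcal D(h)$. Hence \eqref{id}
and the Cauchy--Schwarz inequality give
\begin{align*}
2A_j&=\mathcal D(h)+2B-2\sum_{e\in E_j}F(e)h(e^+)\bigl(h(e^+)-h(e^-)\bigr)\\
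&\ge\mathcal D(h)+2B-2\sqrt{B\,\ell_j\,\mathcal D(h)}
=(2-\ell_j)B+\Bigl(\sqrt{\mathcal D(h)}-\sqrt{\ell_jB}\Bigr)^2 .
\end{align*}
Since $B\ge1/\lambda_j$, the inequality follows. If $\ell_j=0$, all arrows of $j$
are loops. If also $\lambda_jA_j=1$, then $\mathcal D(h)=0$, so
$h\equiv1/\lambda_j$. Now \eqref{h} gives $P_j(z,z)=\lambda_j$ for all $z$.
\end{proof}

The inequality in the next lemma is a form of the Aldous--Shepp theorem. We prove
it from \eqref{id} because we need the case of equality in terms of arrows.

\begin{lemma}\label{l4}
For every client, $\lambda_jA_j\ge(M+1)/(2M)$. If equality holds, then $|S|=M$,
client $j$ has exactly one arrow, and this arrow lies on a directed cycle through
all states. Along that cycle, starting from the head of the arrow, $M\lambda_jh$
takes the values $M,M-1,\dots,1$.
\end{lemma}

\begin{proof}
Put $d(e)=h(e^-)-h(e^+)$ for $e\notin E_j$, and $d(e)=h(e^-)$ for $e\in E_j$.
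Then \eqref{id} reads
\[
2A_j=B+\sum_eF(e)d(e)^2 .
\]
By \eqref{bal}, $F$ is a circulation. It is therefore a sum, with positive
weights, of indicators of simple directed cycles (loops included). Each cycle has
at most $M$ arrows.

Consider one of these cycles and an arrow $e\in E_j$ on it. The \emph{segment} of
$e$ consists of the arrows that follow $e$ on the cycle, up to and including the
next arrow of $E_j$, which may be $e$ itself. Segments on the same cycle are
disjoint. The sum of $d$ over the segment of $e$ telescopes to $h(e^+)>0$. So the
sum of $d^2$ over the segment is at least $h(e^+)^2/M$. Adding over segments and
weighted cycles gives $\sum_eF(e)d(e)^2\ge B/M$. Thus
$2A_j\ge(1+1/M)/\lambda_j$.

In the case of equality, $h(e^+)=1/\lambda_j$ on $E_j$, every segment has $M$
arrows, and $d=1/(M\lambda_j)$ on each of them. This gives the stated values of
$h$. In particular, $h$ is injective, and every arrow of $j$ leads from its
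minimum point to its maximum point. There is only one such arrow.
\end{proof}

\section{Spanning trees and missed clients}

In this section the intensity is $1$ and time is denoted by $x$. A general
control corresponds to the substitution $x=U(t)$. The memory state $X_x$ is a
continuous-time Markov chain in which the arrow $(z,j,z')$ fires at rate
$P_j(z,z')$. Put $k_j(z)=\sum_{z'}P_j(z,z')$, so that $\sum_jk_j\equiv1$.

We use the standard random time change construction \cite[Chapter~6]{EK}. Give
each client an independent unit Poisson process with independent uniform marks.
Client $j$ is addressed whenever $\int_0^xk_j(X_s)\,ds$ reaches a point of its
process. The mark then selects the new state according to $P_j(z,\cdot)/k_j(z)$.
Let $\xi_j$ be the first point of the process of $j$.

Let $X^j$ be the chain with the arrows of $j$ removed, built from the same
initial state and the processes of the other clients. Put
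$H_j(x)=\int_0^xk_j(X^j_s)\,ds$. The chains $X$ and $X^j$ agree until $j$ is
first addressed. Hence, almost surely,
\begin{equation}\label{miss}
j\text{ gets no message in }[0,x]\quad\Longleftrightarrow\quad\xi_j>H_j(x).
\end{equation}
The $\xi_j$ are independent exponential variables of mean $1$, and $\xi_j$ is
independent of $H_j$.

Removing the arrows of one client can change the invariant law completely. The
next lemma limits the total effect over all clients.

\begin{lemma}\label{l5}
Add to the chain $X$ a finite, possibly empty, set of arrows that have positive
rates and belong to no client. Let $\nu$ be the invariant law of the enlarged
chain. Then there are a set $\mathcal C$ of clients and, for $j\in\mathcal C$,
numbers $q_j\in(0,1]$ and probability laws $\nu_j$ with the following properties.
The law $\nu_j$ is invariant for the enlarged chain with the arrows of $j$
removed, and with $\theta_j=\nu_j(k_j)$,
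\[
q_j\nu_j\le\nu,\qquad\sum_{j\in\mathcal C}q_j\ge K,\qquad
\sum_{j\in\mathcal C}q_j\theta_j\le1 .
\]
\end{lemma}

\begin{proof}
A spanning tree with root $z$ is a set of arrows without cycles that contains
exactly one arrow out of each state other than $z$, and none out of $z$. Its
weight is the product of the rates of its arrows. The Markov chain tree theorem
\cite{AT} says that the total weight of the trees with root $z$, as a function of
$z$, satisfies the balance equations of the chain. These are polynomial
identities in the rates, so they remain true when some rates are set to zero.

Choose a rooted spanning tree of the enlarged chain with probability proportional
to its weight. Its root has law $\nu$. Let $q_j$ be the probability that the tree
contains no arrow of $j$, and let $\mathcal C=\{j:q_j>0\}$. Let $\nu_j$ be the
law of the root conditional on this event. Then $q_j\nu_j\le\nu$. The tree
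theorem with the rates of $j$ set to zero shows that $\nu_j$ is invariant as
claimed.

A tree has at most $M-1$ arrows, so it avoids at least $K$ clients. Taking
expectations gives $\sum q_j\ge K$. Finally,
$\sum q_j\theta_j\le\sum_j\nu(k_j)=1$.
\end{proof}

\begin{lemma}\label{l6}
For every $M$-state rule and every $x\ge0$,
\begin{equation}\label{tail}
N\,G(x)\ge K\exp(-x/K).
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l5} with no added arrows, so that $\nu=\pi$. Under the initial
law $\nu_j$ the chain $X^j$ is stationary, and $H_j(x)$ has mean $\theta_jx$. By
\eqref{miss} and Jensen's inequality,
\[
NG(x)=\sum_j\E_\pi\exp(-H_j(x))
\ge\sum_{j\in\mathcal C}q_j\,\E_{\nu_j}\exp(-H_j(x))
\ge\sum_{j\in\mathcal C}q_j\exp(-\theta_jx).
\]
With $Q=\sum q_j$, a second use of Jensen's inequality bounds the last sum below
by $Q\exp(-x/Q)$. This increases with $Q$, and $Q\ge K$.
\end{proof}

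Lemma~\ref{l6} bounds only the expected number of missed clients, and that
expectation might come from rare events. The next lemma gives a bound that holds
with fixed probability.

\begin{lemma}\label{l7}
Let $K\ge2$ and $x_0=(K\ln K)/24$. For every $M$-state rule and every initial law
$\mu$ of the memory, with probability at least $1/48$ there are at least
$\sqrt K/8$ clients that get no message in $[0,x_0]$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l5} with added arrows from $z$ to $z'$ of rate $\mu(z')/x_0$,
for all $z$ and all $z'$ with $\mu(z')>0$. These arrows restart the chain from
$\mu$ at rate $1/x_0$. With the arrows of $j$ removed, the restarted chain has a
unique invariant law. It is the law of $X^j$, started from $\mu$ and run without
restarts, at an independent exponential time of mean $x_0$. Therefore
\[
\theta_j=\frac1{x_0}\int_0^\infty\exp(-s/x_0)\,\E_\mu k_j(X^j_s)\,ds
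\ \ge\ \frac{\E_\mu H_j(x_0)}{3x_0}.
\]
The rest of the proof concerns the original chain, started from $\mu$.

Let $\mathcal C'=\{j\in\mathcal C:\theta_j\le2/K\}$. Since
$\sum q_j\theta_j\le1$, the other clients contribute at most $K/2$ to $\sum q_j$.
As $q_j\le1$, it follows that $|\mathcal C'|\ge K/2$. Put $L=\frac12\ln K$. For
$j\in\mathcal C'$ we have $\E H_j(x_0)\le6x_0/K=L/2$, and so
$\Prob(H_j(x_0)\le L)\ge1/2$.

By \eqref{miss}, the number of missed clients is at least
\[
Z=\sum_{j\in\mathcal C'}\mathbf 1\{H_j(x_0)\le L\}\,\mathbf 1\{\xi_j>L\}.
\]
Put $m=|\mathcal C'|/\sqrt K\ge\sqrt K/2$. The two factors in each term are
independent, so $\E Z\ge m/2$. Also, $Z$ is at most the binomial variable
$\sum_{j\in\mathcal C'}\mathbf 1\{\xi_j>L\}$, which has mean $m$. Hence
$\E Z^2\le m+m^2\le3m^2$. The Paley--Zygmund inequality gives
\[
\Prob(Z\ge m/4)\ge\frac{(\E Z)^2}{4\,\E Z^2}\ge\frac1{48}.\qedhere
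\]
\end{proof}

\section{Optimal solutions. Long-run cost}

Put
\[
b=\sqrt{\frac{M(M+1)}2},\qquad\Lambda=N-M+b .
\]

\begin{theorem}\label{t1}
Let $1\le M\le N$. Every $M$-state rule satisfies
\begin{equation}\label{main}
A_1+\dots+A_N\ \ge\ \Lambda^2 .
\end{equation}
Up to relabelling of states and clients, equality holds exactly for the ring rule
with $p=b/\Lambda$. This is the only rule that attains the minimum of $\bar J$
over all $M$-state rules and all controls. The constant control
$\hat u=\min\{u_1,\Lambda u_s/N\}$ is optimal, and
\[
\min\bar J=
\begin{cases}
\dfrac{\Lambda}{N}\,\bar J_s, & u_1\ge\Lambda u_s/N,\\[2ex]
\dfrac{\alpha\sigma^2\Lambda^2}{Nu_1}+\beta u_1, & u_1<\Lambda u_s/N .
\end{cases}
\]
\end{theorem}

\begin{proof}
\textbf{1.} We may assume that all $\lambda_j$ are positive. Put
$a_j=\lambda_jA_j$. By the Cauchy--Schwarz inequality, as in the classical
square-root law (see \cite{Cohen}),
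\begin{equation}\label{cs}
\sum_jA_j=\sum_j\frac{a_j}{\lambda_j}\ge\Bigl(\sum_j\sqrt{a_j}\Bigr)^2 .
\end{equation}
Equality holds exactly when $\lambda_j$ is proportional to $\sqrt{a_j}$. If
$M=1$, then all $a_j=1$, which proves \eqref{main} and its case of equality.

Let $M\ge2$. Put $\kappa=1-1/M$ and $t_j=\min\{\ell_j/\kappa,1\}$. By
\eqref{ell}, $\sum_jt_j\le M$. Lemmas~\ref{l3} and~\ref{l4} together say that
$a_j\ge1-\kappa t_j/2$. The function $\sqrt{1-\kappa t/2}$ is strictly concave on
$[0,1]$, with values $1$ and $b/M$ at the endpoints. Hence
\begin{equation}\label{chord}
\sum_j\sqrt{a_j}\ \ge\ \sum_j\sqrt{1-\frac{\kappa t_j}2}
\ \ge\ \sum_j\Bigl(1-\Bigl(1-\frac bM\Bigr)t_j\Bigr)\ \ge\ \Lambda .
\end{equation}
This proves \eqref{main}.

\textbf{2.} Under a ring rule, $\pi$ is uniform. A client on the ring waits for a
number of ring messages that is uniform on $\{1,\dots,M\}$. Thus
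\begin{equation}\label{ring}
A_j=\frac{M+1}{2p}\quad(j\le M),\qquad A_j=\frac{N-M}{1-p}\quad(j>M).
\end{equation}
For $p=b/\Lambda$ the sum is $b\Lambda+(N-M)\Lambda=\Lambda^2$.

\textbf{3.} Suppose that $M\ge2$ and equality holds in \eqref{main}. Then it
holds throughout \eqref{cs} and \eqref{chord}. By strict concavity, and since
$b<M$, exactly $M$ clients have $t_j=1$ and $a_j=(M+1)/(2M)$. The others have
$\ell_j=0$ and $a_j=1$. Also $\lambda_j=\sqrt{a_j}/\Lambda$ for all $j$.

By Lemma~\ref{l3}, each client of the second kind is addressed with probability
$1/\Lambda$ in every state, and the state does not change. By Lemma~\ref{l4},
$|S|=M$ and each client of the first kind has a single arrow, which lies on a
cycle through all states. These are the only arrows that are not loops, so they
form that cycle.

Let $p(z)$ be the probability of the cycle arrow out of $z$, and fix a client $j$
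of the first kind. Substituting the values of $h$ from Lemma~\ref{l4} into
\eqref{h} gives $p(z)/(M\lambda_j)=1$ for every $z$. So
$p(z)=M\lambda_j=b/\Lambda$, and the rule is the stated ring rule.

\textbf{4.} The minimum in Lemma~\ref{l1} is strictly increasing in $\bar A$.
Substituting $\bar A=\Lambda^2/N$ gives the remaining assertions.
\end{proof}

Since $\Lambda/N\ge1-(1-1/\sqrt2)M/N$, the relative gain over $\bar J_s$ is less
than $0.3\,M/N$. For example, let $N=1024$ and $u_1\ge u_s$. Then five bits of
memory save $0.9\%$ of the cost, nine bits save $14.6\%$, and ten bits save
$29.3\%$. For $1<M<N$ the optimal rule treats identical clients unequally. Those
on the ring get fewer messages than the others and still have smaller errors.

\begin{remark}\label{rH}
Lemma~\ref{l3} and \eqref{ell} also show that, when all $\lambda_j>0$,
\[
\max_jA_j\ \ge\ \sum_j\lambda_jA_j\ \ge\ N-\frac{M-1}2 .
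\]
By \eqref{ring}, both are equalities for the ring rule with $p=(M+1)/(2N-M+1)$.
If $M=N$ and the recipient is the state just entered, the middle sum is Kemeny's
constant, and we recover Hunter's bound $(N+1)/2$ \cite{Hunter}.
\end{remark}

\begin{remark}
Abandoning Poisson timing adds little. Let the sending times form any point
process independent of the other ingredients. Let $U(t)$ be its mean count on
$(0,t]$, with $\limsup U(T)/T\le u_1$ and energy cost $\beta U(T)$. Let
$\tilde g$ be the piecewise linear interpolation of $g_n$. By Jensen's
inequality, \eqref{R} holds with ``$\ge$'' and with $\tilde g$ in place of $G$.
The function $\tilde g$ is convex and nonincreasing, and its integral is
$\bar A-\frac12$. So the proof of Lemma~\ref{l1} gives its lower bound with
$\bar A-\frac12$ in place of $\bar A$, and equally spaced messages attain it. The
same ring rule is optimal, and $\Lambda^2/N$ is replaced by
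$\Lambda^2/N-\frac12$.
\end{remark}

\begin{remark}
Letting the intensity depend on the memory state does not lower the minimum. To
model this, allow cost-free arrows that send no message. Then
$\rho=\sum_j\lambda_j\le1$, and the energy cost is $\beta\rho U(T)$. The proofs
of Lemmas~\ref{l2}--\ref{l4} and of \eqref{chord} apply with these arrows counted
among those outside $E_j$, and \eqref{cs} becomes
$\sum_jA_j\ge\Lambda^2/\rho$. The argument of Lemma~\ref{l1} then gives the same
lower bound, with $v$ replaced by $\rho v\le u_1$.
\end{remark}

\section{Lower bound. Finite horizon and general penalties}

Let $\Delta_j(t)$ be the time since the last message to client $j$, or $t$ if
there has been none. Suppose for a moment that $R_0=0$ and that the clock noise
is any process, independent of the messages, whose increments over intervals of
length $a$ have second moment $f(a)$. Then $\E y_j(t)^2=\E f(\Delta_j(t))$.
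Brownian noise with a frequency skew $\delta$, as in \cite{AM}, gives
$f(a)=\sigma^2a+\delta^2a^2$. Fractional Brownian noise gives a power of $a$.

\begin{theorem}\label{t2}
Fix an $M$-state rule, started in equilibrium, and a control $u$.

\emph{(a)} For every $t$ and every nonnegative nondecreasing function $f$, the
sum $\sum_{j=1}^N\E f(\Delta_j(t))$ is at least the corresponding sum for a
network of $K=N-M+1$ clients with the uniform rule and the same control. For no
pair $M\le N$ does this remain true, for all rules, with $K+1$ in place of $K$.

\emph{(b)} For the functional \eqref{J} and all $T$ and $R_0$,
\[
J_T(u)\ \ge\ \frac KN\,J_T^{\rm unif}\Bigl(\frac NK\,u\Bigr),
\]
where $J_T^{\rm unif}$ is the functional for $N$ clients and the uniform rule.
\end{theorem}

\begin{proof}
For $0\le a\le t$, Lemma~\ref{l6} gives
\[
\sum_j\Prob(\Delta_j(t)\ge a)=NG\bigl(U(t)-U(t-a)\bigr)
\ge K\exp\Bigl(-\frac{U(t)-U(t-a)}K\Bigr).
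\]
The right side is the same sum for the uniform network of $K$ clients. Passing to
the limit gives the comparison for the events $\Delta_j(t)>a$ as well. Each event
$f(\Delta_j(t))>c$ is empty or has one of these two forms. Integration over
$c\ge0$ proves the inequality in (a).

For sharpness take the ring rule with $p=1/K$. At unit intensity, ring messages
come at rate $1/K$, and so do the messages to each client off the ring. Hence
\[
NG(x)=\exp(-x/K)\Bigl(K-1+\sum_{i=1}^M\sum_{n=0}^{i-1}\frac{(x/K)^n}{n!}\Bigr).
\]
For large $x$ this is less than $(K+1)\exp(-x/(K+1))$. So the comparison with
$K+1$ clients fails for $u\equiv u_1$, $f=\mathbf 1_{[a,\infty)}$, $a$ large and
$t\ge a$.

For (b), insert \eqref{tail} into \eqref{R}. This shows that $R(t)$ is at least
$K/N$ times the error of the uniform rule under the control $Nu/K$. The energy
terms on the two sides are equal.
\end{proof}

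Thus on every horizon the optimal cost with $M$ states is at least $1-(M-1)/N$
times the optimal cost of the problem solved in \cite{LM14}, taken with the power
bound $Nu_1/K$.

\section{Optimal order. The worst client}

For the mean-square error, memory can gain only a constant factor. For the
largest error it can gain a factor of order $\ln N$. The next theorem shows that
an unbounded gain requires $M/N\to1$.

\begin{theorem}\label{t3}
There are absolute constants $c,C>0$ with the following property. Let $N\ge2$,
$1\le M\le N$, and
\[
\Phi=\frac{\sigma^2}{u_1}\bigl(N\ln N+K\ln^2K\bigr).
\]
For Brownian noise, every $M$-state rule, every initial law of the memory and
every control $0\le u\le u_1$,
\[
\E\max_jy_j(t)^2\ge c\,\Phi\qquad\text{for all }t\ge(N\ln N)/u_1 .
\]
For $u\equiv u_1$ and the ring rule with $p=1/2$ (with $p=1$ if $M=N$),
\[
\limsup_{t\to\infty}\E\max_jy_j(t)^2\le C\,\Phi .
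\]
\end{theorem}

\begin{proof}
We use the standard estimate
\begin{equation}\label{gauss}
c_1\ln(1+n)\le\E\max_{i\le n}\zeta_i^2\le C_1\ln(1+n)
\end{equation}
for independent standard normal $\zeta_i$, with absolute constants $c_1,C_1>0$.

\textbf{1.} Let $0<x\le u_1t$, and let $Z_x$ be the number of clients that get no
message in the window $(t-x/u_1,t]$. Condition on all messages and on the offsets
at the start of the window. The offsets of the missed clients at time $t$ are
then fixed numbers plus independent centred Gaussian variables of variance
$\sigma^2x/u_1$. The maximum of the squares is an even convex function, and the
Gaussian vector is symmetric. So deleting the fixed numbers cannot increase the
expectation. By \eqref{gauss},
\begin{equation}\label{win}
\E\max_jy_j(t)^2\ge\frac{c_1\sigma^2x}{u_1}\,\E\ln(1+Z_x).
\end{equation}

The increment of $U$ over the window is at most $x$. Take $x=N/4$. With
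probability at least $1/2$ the window contains at most $N/2$ messages, and then
$Z_x\ge N/2$. So \eqref{win} gives a lower bound of order $\sigma^2N\ln N/u_1$.

If $K\ge2$, take also $x=(K\ln K)/24$. Apply Lemma~\ref{l7} with the law of the
memory at the start of the window. It gives
\[
\E\ln(1+Z_x)\ge\frac1{48}\ln\Bigl(1+\frac{\sqrt K}8\Bigr)\ge\frac{\ln K}{768}.
\]
Now \eqref{win} gives a lower bound of order $\sigma^2K\ln^2K/u_1$. Both choices
of $x$ are at most $N\ln N$, so the first assertion follows.

\textbf{2.} Under the ring rule, the contribution of the initial offsets tends to
zero as $t\to\infty$. Given the messages, the remaining parts of the offsets are
independent centred Gaussian variables with variances $\sigma^2\Delta_j(t)$.

The last $M$ ring messages reach all clients on the ring, so
$\E\max_{j\le M}\Delta_j(t)\le2M/u_1$. If $K\ge2$, the other $K-1$ clients receive
independent Poisson flows of rate $u_1/(2(K-1))$. Hence
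$\E\max_{j>M}\Delta_j(t)\le2K(1+\ln K)/u_1$. Applying \eqref{gauss} to the two
groups separately bounds the upper limit by
\[
\frac{2C_1\sigma^2}{u_1}\bigl(M\ln(1+M)+K(1+\ln K)\ln K\bigr)\le C\,\Phi .
\qedhere
\]
\end{proof}

So the order $N\ln N$ of cyclic service is attainable exactly when
$N-M=O(N/\ln N)$. If $M\le(1-\varepsilon)N$ for a fixed $\varepsilon>0$, the
uniform rule already has the best possible order, $N\ln^2N$.

\begin{remark}
At unit intensity, the expected time to reach all clients equals the expected
number of messages needed. By Lemma~\ref{l7} this number is at least
$\max\{N,(K\ln K)/1152\}$, and the ring rule of Theorem~\ref{t3} needs
$O(N+K\ln K)$. In particular, give every transition of a Markov chain its own
client. Then any irreducible chain with $M$ states and $N$ possible transitions
needs on average at least $(K\ln K)/1152$ steps to make all of them, from any
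start. This can be compared with Feige's bound $(1-o(1))\,n\ln n$ on the vertex
cover time of simple random walk on an $n$-vertex graph \cite{Feige}. Our
constant is not sharp, but no reversibility is assumed.
\end{remark}

\section{Conclusions}

We determined how far the long-run cost in Manita's problem can be lowered by a
feedback-free addressing rule with $M\le N$ states. For Brownian noise and a large
enough power bound, the exact factor is $\Lambda/N$. Only one rule attains it,
and that rule spends the whole memory on $M$ of the clients. For general
nondecreasing penalties and arbitrary horizons, $M$ states in equilibrium are
worth no more than the removal of $M-1$ clients. For the worst client, memory
changes the order of the error only when $M/N\to1$.

We have not found the exact optimal rule on a finite horizon or for non-Brownian
noise, nor the sharp constants in Theorem~\ref{t3}. Rules that use replies from
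the clients are outside our model.

\end{document}
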